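# A SHORT PROOF THAT d-SEPARATION HAS NO FINITE COMPLETE SET OF AXIOMS

Claude

*Autonomous unpublished manuscript*

## 1. ABSTRACT

A directed acyclic graph (DAG) determines a relation I(X,Z,Y), read "Z d-separates X from Y". Geiger [1] proved that no finite set of Horn axioms derives all the consequences of every set of such statements. We give a short, self-contained proof of this theorem. It uses one axiom whose validity takes a few lines to check, and three counterexample graphs with at most three arrows each. A separate argument about the same axiom shows that no finite set of disjunctive axioms is complete either. This proves the conjecture of [1] for finite sets, and it includes the theorem of [1] on functional-restricted axioms.

Section 2 gives the definitions and discusses earlier work. Section 3 contains the whole proof of Geiger's theorem. Section 4 treats disjunctive axioms, and Section 5 compares the proofs.

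## 2. DEPENDENCY MODELS AND THEIR AXIOMS

An *independency statement* is an expression I(X,Z,Y), where X, Z and Y are disjoint sets of nodes. We write u for the set {u}. The statement is *trivial* if X or Y is empty, and its *symmetric image* is I(Y,Z,X). A path in a DAG may follow arrows in either direction, but does not repeat a node.

**Definition:**

a. An interior node w of a path is *head-to-head* if both arrows of the path at w point to w.

b. A set Z *blocks* a path if some interior node is in Z and is not head-to-head, or if some head-to-head node is outside Z and has no descendant in Z.

c. A DAG *obeys* I(X,Z,Y) if Z blocks every path from X to Y. Otherwise it *violates* the statement.

This is the d-separation criterion [2]. Every DAG obeys the trivial statements, and it obeys a statement exactly when it obeys the symmetric image.

An *axiom* is a scheme whose instances have the form

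$$\sigma_1\ \&\ \cdots\ \&\ \sigma_k\ \rightarrow\ \tau_1\ \text{ or }\ \cdots\ \text{ or }\ \tau_l ,$$

where the antecedents $\sigma_i$ and the disjuncts $\tau_j$ are statements. We assume nothing about its syntax, only that it is sound: an instance over a node set V is true in every DAG on V. The number k is the *arity*. The axiom is a *Horn axiom* if l = 1, and a *disjunctive axiom* in general.

A statement τ is a *consequence* of a set S if every DAG that obeys S obeys τ. A *derivation* of τ starts from S and repeatedly applies instances whose antecedents have been obtained. An instance with several disjuncts splits the derivation into cases, and τ must be reached in each of them. A set of axioms is *complete* if every consequence of every finite S has a derivation.

Geiger's proof [1] is the closest work, and the only earlier proof of the theorem known to us. We keep its plan, which is to exhibit a valid axiom that shorter ones cannot simulate. The plan comes from database theory (Parker and Parsaye-Ghomi [3], Sagiv and Walecka [4]). Its formulation through a set closed under all k-ary inferences appears in Casanova, Fagin and Papadimitriou [5]. We also borrow from [1] the idea of shortening a path that has no head-to-head node.

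Studený [6] and Sullivant [7] proved analogous theorems for discrete and for Gaussian distributions. Like Geiger, they arrange their antecedents in a cycle. Our antecedents share a common first argument, as Studený's do, but our conditioning sets are large and almost disjoint. This change is what shortens the proof.

Li [8] (see also [9, Remark 3.5]) showed that axioms cannot single out the DAG relations among all ternary relations, because restricting a DAG relation to fewer nodes can leave the class. That is a different question. Such a restriction still contains all its consequences over the remaining nodes, so it exhibits no underivable consequence.

## 3. NON-AXIOMATIZABILITY BY HORN AXIOMS

**THEOREM 3.1** (Geiger). *No set of Horn axioms of bounded arity is complete for DAGs. In particular, no finite set of Horn axioms is complete.*

Let m ≥ 3, let A be the set of binary words of length m, and let U consist of A and one further node x. For b ∈ A, let $Z_b$ be the set of words that differ from b in exactly one position. Two vertices of a cube have at most two common neighbours, so

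$$b\notin Z_b,\qquad |Z_b|=m,\qquad |Z_b\cap Z_c|\le 2\quad (b\ne c). \tag{3.a}$$

Put

$$\sigma_b=I(x,Z_b,b),\qquad S=\{\sigma_b : b\in A\}.$$

Let $S^*$ consist of S, its symmetric images and the trivial statements over U.

The theorem follows from two lemmas. Suppose that the axioms have arity at most k, and take m = k+4. By Lemma 3.1, I(x,∅,A) is a consequence of S. By Lemma 3.2 and soundness, an axiom applied to members of $S^*$ can only produce a member of $S^*$. Hence no derivation from S leaves $S^*$. Since I(x,∅,A) is not in $S^*$, the axioms are incomplete.

**Lemma 3.1:** *Every DAG that contains the nodes U and obeys S also obeys I(x,∅,A).*

**Proof:** Otherwise some path from x to A has no head-to-head node. Cut it at its first node b in A. The resulting path has no head-to-head node and no interior node in A. Since $Z_b\subseteq A$, it is not blocked by $Z_b$. This contradicts $\sigma_b$. □

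**Lemma 3.2:** *Let m ≥ k+4. Given at most k members of $S^*$ and a statement $\tau\notin S^*$ over U, some DAG on U obeys the given members and violates τ.*

**Proof:** Let K be the set of a ∈ A such that $\sigma_a$ or its symmetric image is given. Then |K| ≤ k, and it suffices to obey $\sigma_a$ for a ∈ K while violating τ. First observe:

(3.b) If $I(X,Z,Y)\notin S^*$, then $I(u,Z,v)\notin S^*$ for some u ∈ X and v ∈ Y.

This is clear if X and Y are singletons. Otherwise they supply at least two pairs {u,v}, and at most one pair has $I(u,Z,v)\in S^*$, because the sets $Z_b$ are distinct.

A DAG that violates I(u,Z,v) violates I(X,Z,Y), so we may assume τ = I(u,Z,v). If u and v are both in A, take the DAG whose only arrow is u → v. It violates τ, and it obeys S because x is isolated.

By symmetry there remains τ = I(x,Z,b) with $Z\ne Z_b$. Choose c in $Z\setminus Z_b$ if possible, and in $Z_b\setminus Z$ otherwise. Then c ∈ A and c ≠ b. By (3.a), at most k+3 members of $Z_c$ lie in $Z_b\cup\{b\}\cup K$, so we can choose

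$$d\in Z_c\setminus (Z_b\cup\{b\}\cup K).$$

The nodes x, b, c, d are distinct. Use one of the following DAGs, with all other nodes isolated.

```
   x ---> d <--- b
          |                    x ---> d ---> c ---> b
          v
          c

       Case 1                          Case 2
```

*Case 1:* $c\in Z\setminus Z_b$. The only path from x to b is head-to-head at d, whose only descendant is c. It is not blocked by Z, since c ∈ Z. It is blocked by $Z_b$, since $c,d\notin Z_b$.

*Case 2:* $Z\subseteq Z_b$ and $c\in Z_b\setminus Z$. The only path from x to b is not blocked by Z, since c, d ∉ Z. It is blocked by $Z_b$ at c.

In both cases τ fails and $\sigma_b$ holds. The statement $\sigma_c$ holds because $d\in Z_c$ blocks the only path x → d → c. Also $\sigma_a$ holds for every isolated a. Thus every member of S other than $\sigma_d$ holds, and d ∉ K. □

**Remark:** Nothing changes if derivations may mention nodes outside U. Add those nodes to the counterexample DAGs as isolated nodes. Such a DAG obeys I(X,Z,Y) exactly when it obeys I(X∩U, Z∩U, Y∩U). Hence the argument applies with $S^*$ replaced by the set of statements whose restriction to U lies in $S^*$. The same holds in the next section.

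## 4. EXTENSION TO DISJUNCTIVE AXIOMS

An axiom is *functional-restricted* if every set in its disjuncts is a Boolean combination of the sets in its antecedents. Geiger extended his theorem to such axioms of bounded arity [1, Theorem 4.1], and conjectured that no finite set of unrestricted disjunctive axioms is complete. The set $S^*$ yields both results. Call the number of distinct statements in an instance its *size*.

**THEOREM 4.1.** *No set of disjunctive axioms whose instances have bounded size is complete for DAGs. In particular, no finite set of disjunctive axioms is complete, and neither is any set of functional-restricted axioms of bounded arity.*

**Proof:** Let t bound the size, and take m from Lemma 4.1 below. An instance whose antecedents lie in $S^*$ must have a disjunct in $S^*$, since otherwise the lemma gives a DAG in which the instance is false. Every derivation from S therefore has a branch that stays in $S^*$. That branch never reaches I(x,∅,A), which is a consequence of S by Lemma 3.1.

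Finite sets of axioms have bounded size. For the last assertion, k antecedents contain at most 3k sets, which have at most $B=2^{2^{3k}}$ Boolean combinations. A functional-restricted instance thus has size at most $k+B^3$. □

**Lemma 4.1:** *For every t ≥ 1 there is an m with the following property. Given any t or fewer statements over U, some DAG on U obeys exactly those of them that lie in $S^*$.*

**Proof:** Choose a nonempty K ⊆ A, with |K| ≤ t, that contains every b for which $\sigma_b$ or its symmetric image is given. Using (3.b), replace each given statement outside $S^*$ by a statement I(u,Z,v) outside $S^*$, called a *target*. We must violate all the targets while obeying $\sigma_b$ for b ∈ K.

*Mark* the following nodes:

- x, the members of K, and the nodes u, v of each target;
- for each target with {u,v} = {x,b}, one node that lies in exactly one of Z and $Z_b$;
- every node that lies in two of the sets $Z_b$ with b ∈ K.

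By (3.a), the number of marked nodes is bounded in terms of t alone. Divide the unmarked nodes into disjoint *pools*. For b ∈ K, the pool $P_b$ consists of those in $Z_b$, and the pool Q consists of the rest. Since $|Z_b|=m$ and $|A|=2^m$, we can choose m, depending only on t, so that every pool has at least 4t nodes.

We build the DAG from *links*. A link is a path between two marked nodes whose interior consists of pool nodes used nowhere else. We treat the targets I(u,Z,v) in turn. Each will use at most four nodes of each pool, so every pool has four unused nodes when a target is reached.

*Case 1: Z contains an unused node e of Q.* Add the link u → e ← v.

*Case 2: Case 1 fails, but Z contains two unused nodes of some pool $P_b$.* Fix such a b. To form a *b-link* between two marked nodes, take an unused $e\in P_b\cap Z$ and attach each endpoint w to e by

$$w\to e\quad\text{if } w\in Z_b,\qquad\qquad w\leftarrow h\to e\quad\text{if } w\notin Z_b,$$

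where each h is an unused node of Q. Since e ∈ Z and h ∉ Z, the link is not blocked by Z.

If {u,v} ≠ {x,b}, add a b-link between u and v. If {u,v} = {x,b}, take a marked node c that lies in exactly one of Z and $Z_b$. Then c is neither x nor b. Add a b-link between x and c, and another between c and b. They meet head-to-head at c exactly when $c\notin Z_b$, that is, exactly when c ∈ Z. So Z does not block their union.

*Case 3: Both earlier cases fail.* Then every $P_b$ has an unused node outside Z. Take one from each, list them as $d_1,\dots,d_r$, and add the link

$$u\leftarrow d_1\to d_2\to\cdots\to d_r\to v .$$

In every case we have added a path from u to v that Z does not block, and later additions cannot block it. Hence all the targets are violated. The graph is acyclic: every cycle passes through a marked node, and every arrow out of a marked node ends at a childless node e.

Now fix b ∈ K, and suppose that some path from x to b is not blocked by $Z_b$. This path is a concatenation of links. The set $Z_b$ blocks the links of Case 1, and the b′-links with b′ ≠ b, at their childless head-to-head node $e\notin Z_b$. It blocks each link of Case 3 at the node taken from $P_b$. So the path consists of b-links. No b-link joins x to b, so two of them meet on the path at a marked node w.

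If $w\in Z_b$, both arrows point away from w, and the path is blocked there. If $w\notin Z_b$, then w is head-to-head. Its descendants are just its children, and each child lies in Q or in a pool $P_{b'}$ with $w\in Z_{b'}$, which forces b′ ≠ b. None of them is in $Z_b$, so again the path is blocked at w. This contradiction shows that $\sigma_b$ holds. □

## 5. CONCLUSIONS

The proof in [1] lists all the consequences of a cyclic set of antecedents, and then shows that each of them needs the whole set. This takes a nested case analysis over positions on the cycle, with seven figures. With large, almost disjoint conditioning sets, no list of consequences is needed. Any statement outside $S^*$ can be violated with at most three arrows while giving up at most one antecedent $\sigma_d$, and there are more than k choices for d. The price is a longer axiom: to defeat arity k we use $2^{k+4}$ antecedents, where [1] uses about k. This does not affect the theorem.

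Theorem 4.1 rules out all finite sets of disjunctive axioms. The conjecture of [1] can also be read more broadly, as covering infinite sets of unrestricted axioms with bounded arity and arbitrarily many disjuncts. We do not settle that version.
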